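# Streaming Quantiles with One Memory Limit for Every Failure Probability

Claude

*Autonomous unpublished manuscript*

## Abstract

With $O(k)$ memory, the sketch of Karnin, Lang and Liberty estimates a rank in a stream of $n$ items to within $O(\frac nk\log\log\frac1\delta)$, but it must be built for one failure probability $\delta$. The variants of Ivkin et al. need only a memory limit, and guarantee $O(\frac nk\sqrt{\log(1/\delta)})$. We show that knowing $\delta$ is unnecessary. We give a comparison-based sketch whose only parameter is $k$ and whose error is $O(\frac nk\min\{\log\log\frac1\delta,\log\frac nk\})$ for every $\delta$ simultaneously. It uses $O(k)$ words and $O(\log^2k)$ amortized update time. The sketch lets all confidence levels share one pool of memory lazily. Such sharing is necessary: any sketch that divides its memory in advance among items of different ages loses an unbounded factor.

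## 1 Introduction

A quantile sketch is often built before anyone knows how it will be used. The same summary may serve a dashboard, which tolerates an occasional miss, and a test that must be right on millions of queries at once. The memory budget is known when the data arrives, but the required confidence may not be.

Let $y_1,\dots,y_n$ be a stream from a totally ordered universe, and let $R(q)$ be the number of items smaller than $q$. A sketch reads the stream once and returns an estimate $\hat R(q)$. It may store, compare and discard items, and it may keep words of $O(\log n)$ bits. The stream and the query do not depend on its coins. We break ties by arrival time and place a query before the items equal to it, so all compared objects are distinct. Logarithms are binary. The usual goal is error $\varepsilon n$ with probability $1-\delta$.

Building on Munro and Paterson [17], Manku et al. [16] reached this goal deterministically in $O(\frac1\varepsilon\log^2\varepsilon n)$ space. Greenwald and Khanna (GK) [9] reduced the space to $O(\frac1\varepsilon\log\varepsilon n)$, which Cormode and Veselý [3] proved optimal for deterministic sketches. Simpler versions of GK appear in [2, 10]. After the randomized sketches of [1, 6], Karnin, Lang and Liberty (KLL) [14] obtained $O(\frac1\varepsilon\log\log\frac1\delta)$. They also gave a matching lower bound, by an argument that takes $\delta$ exponentially small. Their optimal sketch uses $\delta$ to decide where random compaction stops and GK takes over.

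Ivkin, Liberty, Lang, Karnin and Braverman [13] make it a design goal that the user supplies a memory limit and nothing else. They start from the basic KLL sketch, whose guarantee is sub-Gaussian. They gain a constant factor by letting its levels share one pool of memory and compacting only when the pool is full. Dynamic allocation of memory has since been used for relative error [11, 5], again with $\delta$ given.

We ask what this design goal costs. *Can a sketch that knows only its memory limit match, for every $\delta$, the sketch that was tuned to that $\delta$?* For mean estimation under finite variance, the analogous question has a negative answer [4]. For quantiles we show that the answer is positive. Our sketch uses $O(k)$ memory and satisfies, for an absolute constant $C$,

$$\Pr\Big[\,|\hat R(q)-R(q)|>C\lambda\,\frac nk\,\Big]\le\exp(-2^\lambda)\qquad\text{for all }\lambda\ge1.\tag{1}$$

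The probability is zero once $\lambda\ge\log(n/k)$. The table compares error bounds at failure probability $\exp(-2^\lambda)$, in units of $n/k$ and up to constants.

| Sketch with $O(k)$ memory | Must know $\delta$ | Error |
|---|---|---|
| GK [9] | no | $\log(n/k)$ |
| Basic KLL and its variants [14, 13] | no | $2^{\lambda/2}$ |
| Optimal KLL [14] | yes | $\lambda$, for the chosen $\delta$ |
| Parallel tuned copies (Section 2.1) | no | $\lambda\log^2(2\lambda)$ |
| **This paper** | **no** | $\min\{\lambda,\log(n/k)\}$ |

The overhead of parallel copies cannot be removed by a better fixed split of the memory. In fact, under (1), the peak numbers of stored items in the different age ranges must add up to $\Omega(k\log k)$ on long streams (Section 5). Sharing memory, which saves a constant factor in [13], saves an unbounded factor here.

## 2 A common view of previous solutions

### 2.1 Compactors as filters

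A *compactor* collects items of equal weight. When it is full, it sorts them and outputs either the odd or the even positions, chosen by a fair coin, with doubled weight. A *sampler* holds one item of weight $r$. When a unit item arrives, it keeps the new item with probability $1/(r+1)$ and the old one otherwise, and gives the survivor weight $r+1$.

We package the basic KLL construction as a *$(b,w)$-filter*, where $b$ and $w$ are powers of two. Put $d_0=\log\min\{b,w\}$. Items enter a sampler, which releases its item when the weight reaches $w2^{-d_0}$. They then pass through compactors $d=d_0,\dots,1$. Compactor $d$ receives items of weight $w2^{-d}$ and has capacity $2\lceil b(2/3)^d\rceil\le4b(2/3)^d$. The filter outputs items of weight $w$ and holds at most $9b$ items. If $w=1$, it outputs every item at once.

The optimal KLL sketch is essentially a filter with $b=k$ and $w\approx2^{-\lambda}n/k$, followed by GK. The filter errs by $O(n/k)$ except with probability $\exp(-2^\lambda)$. GK sees only $k2^\lambda$ items, so it errs by $O(\lambda n/k)$.

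To serve all $\lambda$, one can run a copy for each $\lambda=2^i$ with memory $k/i^2$ and combine the answers as in Section 3.4. This gives the fourth row of the table.

### 2.2 GK as a tree of intervals

We need a form of GK in which the origin of every error is explicit. Our version counts items in nested intervals, as q-digest does [18], and restricts degrees in the manner of Frederickson's tree clusters [7].

Each node $v$ has an interval of the universe, a birth time $s_v$, and a *bag* $B_v$ of stream items. Only counts of the items in a bag are stored. The *age* at time $t$ of a node or item born at time $s$ is $t-s+1$.

The interval of $v$ is divided into consecutive *pieces*. A piece is either the interval of a child or a *cell* of $v$. The cells of all nodes partition the universe. Initially there is only a root, born at time 1, with one cell and an empty bag. There are two operations.

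**Insertion of $y_t$.** Find the cell $Z$ containing $y_t$, and let $v$ be its node. Then $v$ *creates* a child $u$ with interval $Z$ and an empty bag. The pieces of $u$ are the part of $Z$ below $y_t$, the set $\{y_t\}$, and the part above $y_t$. For the middle piece, $u$ creates a leaf with bag $\{y_t\}$, called the *point* of $y_t$. Both new nodes are born at time $t$. A point may be *pinned* for some time after its birth.

**Contraction.** An edge from $v$ to its child $u$ is *eligible* if $u$ is a leaf other than a pinned point, or if $u$ and $v$ each have exactly one child. Contracting it deletes $u$, adds $B_u$ to $B_v$, gives the pieces of $u$ to $v$, and unites adjacent cells of $v$. Contractions at time $t$ take place after the insertion of $y_t$.

No node ever has more than three pieces. Hence every node meets at most four edges.

**Lemma 2.1.** *A tree with $P$ pinned points and $E$ eligible edges has at most $4(P+E)+1$ nodes.*

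*Proof.* Suppose the tree has an edge and has $L$ leaves. Fewer than $L$ nodes have several children. Fewer than $2L$ nodes have a single child that is a leaf or has several children. Every other internal node is the upper end of an eligible edge of the second kind. Every leaf is pinned or gives an eligible edge of the first kind. ∎

The *lineage* of $v$ is the sequence $v_0,\dots,v_r=v$ that starts at the root and in which each node created the next. It may include deleted nodes. By induction, the current parent of a node is in its lineage, and if $y\in B_v$ then $v$ is in the lineage of the point of $y$. In particular, no item of $B_v\cup B_u$ is older than $v$ when $u$ is a child of $v$.

Let $H_v$ be the union, over $l<r$, of the bag that $v_l$ had when it created $v_{l+1}$. For a cell $Z$ of $v$, put $U(Z)=H_v\cup B_v$.

Every item is *assigned* to a cell, initially that of its point. When a cell is split, the items assigned to it go to the rightmost part. When cells are united, so are their assigned items. Given nonnegative item weights, let $L(q)$ be the weight assigned to cells strictly left of the cell containing $q$. This is nondecreasing in $q$.

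**Lemma 2.2.** *If $q\in Z$, then $L(q)$ differs from the weight of the items below $q$ by at most the weight of $U(Z)$.*

*Proof.* Every child $u$ of $v$ satisfies $H_u\subseteq H_v\cup B_v$. This holds at creation, and contractions preserve it. Therefore neither operation shrinks the set $U$ at any location.

It follows by induction that an item $y$ belongs to $U(Z')$ for every cell $Z'$ from the one containing $y$ up to the one it is assigned to. If $y\notin U(Z)$, then $Z$ lies to one side of all these cells, so $L(q)$ counts $y$ exactly when $y<q$. ∎

This already gives the GK bound. Pin nothing, and contract whenever $|B_u|+|B_v|\le\varepsilon\cdot\mathrm{age}(v)$. The bag sizes along a lineage telescope to at most $\varepsilon n$. Charge each surviving eligible edge evenly to the items in its two bags. An item of age $a$ receives at most $4\min\{1,1/(\varepsilon a)\}$, and the charges sum to $O(\frac1\varepsilon\log\varepsilon n)$.

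## 3 Our contribution

The calculation above spends $1/\varepsilon$ memory on each doubling of the age. Confidence level $\lambda$ has $\varepsilon\approx\lambda/k$ and depends on the oldest $\Theta(\lambda)$ doublings. Each of the levels $\lambda=4,16,64,\dots$ therefore appears to need $k$ memory of its own.

However, the waiting times along a lineage add up to at most $n$. A lineage cannot spend most of its time in every age range. We let each lineage learn which ranges it uses and claim memory only for those.

In this section $n$ is a known upper bound on the stream length, and $n\ge k\ge16$ are powers of two. Put

$$m=\lfloor\log_4\min\{k,\log n\}\rfloor,\qquad J_0=0,\qquad J_i=4^{i+1}\ \ (i\ge1),\qquad T_i=n2^{-J_i}.$$

An age $a$ has *color* $c\in\{1,\dots,m\}$ if $T_c<a\le T_{c-1}$. Ages at most $T_m$ have no color.

### 3.1 Forecasting the color

A *step* is a triple $(I,c,\ell)$. Here $I\subseteq\{1,\dots,n\}$ is a time interval whose length has color $c$, and $\ell\ge0$ is its *cost*. A sequence of steps is *tame* if its intervals are disjoint and increasing, and the steps inside any time interval $W$ have total cost at most $C_1\sqrt{n|W|}$. The absolute integer constant $C_1$ is fixed in Lemma 3.3.

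A *state* is a tuple $(X,\theta_1,\dots,\theta_m)$ with $\theta_h\in[0,1]$, initially all zero. With $\gamma_h=2^{-h}$, it defines

$$\rho_c=\prod_{h<c}(1-\theta_h+\gamma_h),\qquad\eta_c=\rho_c(\theta_c+\gamma_c).$$

We think of $\eta_c$ as the share of memory claimed for color $c$. Since $\eta_c+\rho_{c+1}=(1+2\gamma_c)\rho_c$, every state satisfies

$$\sum_c\eta_c\le\prod_c(1+2\gamma_c)\le e^2.\tag{2}$$

We update each $\theta_h$ by online gradient descent [19], rounded so that a state fits in $O(1)$ words. Put

$$C_2=4C_1+3,\qquad g_h=\gamma_1\cdots\gamma_h,\qquad\kappa_h=\frac{\gamma_h^2g_h}{C_2\sqrt{nT_{h-1}}}.$$

Call the real intervals $[jT_h,(j+1)T_h)$, for integers $j\ge0$, the *$h$-blocks*. A step $(I,c,\ell)$ changes the state as follows.

1. Let $\Delta$ be the least power of two that is at least $\max\{\ell,T_c\}$. The step *occupies* the first interval $[j\Delta,(j+1)\Delta)$ with $j\Delta\ge X$.
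2. For $h\le c$, let $\Delta_h$ be the total length of the $h$-blocks that meet this interval and start at or after $X$. These are exactly the blocks that the step is the first to meet.
3. For $h=1,\dots,c$ in order, put $x_h=\Delta_h/\rho'_h$, where $\rho'_h$ uses the coordinates already updated. If $h<c$, decrease $\theta_h$ by $\kappa_hx_h/(1-\theta_h+\gamma_h)$. If $h=c$, increase it by $\kappa_hx_h/(\theta_h+\gamma_h)$. Round each change toward zero to a multiple of $2^{-J_h}$, and clip the result to $[0,1]$.
4. Move $X$ to the right end of the occupied interval.

**Lemma 3.1.** *Apply a tame sequence to the initial state.*

*(a) Consecutive steps that lie in a time interval of length at most $T_{c-1}$ change $\rho_c$ and $\eta_c$ by a factor of at most $e$.*

*(b) For each $c$, the sum of $\ell/\eta_c$ over the steps of color $c$ is at most $C_3n$. Here $\eta_c$ is evaluated before the step, and $C_3$ depends only on $C_1$.*

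Thus the shares have bounded sum, yet each color does as well, up to a constant, as if its share were always 1. The proofs of this lemma and the next two are in the appendix.

### 3.2 Stratified filters

We keep one tree of intervals. Every node other than a point has a fixed state and *remembers* at most one step, defined in Section 3.3. The root has the initial state. When $v$ creates $u$ on the arrival of $y$, the state of $u$ is that of $v$, updated by the step $v$ remembers, if any. We write $\eta_c(y)=\eta_c(u)$ and define

$$\varphi_i(y)=2^{-i}+\sum_{c\le i}(2/3)^{i-c}\eta_c(y).$$

By (2), we have $2^{-i}\le\varphi_i(y)<8$ and $\sum_i\varphi_i(y)\le24$.

Index $i$ serves confidence level $\lambda=4^i$. Put $b_i=k/2^i$ and $w_i=\max\{1,T_i/b_i\}$. For each $i\le m$ we keep $i+3$ filters with parameters $(b_i,w_i)$, numbered $-i,\dots,2$. For every $i$, the item $y$ is fed to filter number $\lfloor\log\varphi_i(y)\rfloor$ of index $i$. Let $Y_i$ be the set of items output so far by the filters of index $i$.

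The point of $y$ is pinned while some filter holds $y$. It is also pinned while $y\in Y_i$ and $y$ has age at most $T_i$, for some $i$. Once $y$ is unpinned, its membership in the sets $Y_i$ is final.

During any time interval, a filter outputs at most the weight it receives plus the weight it held at the start. The latter is at most $9b_iw_i=9T_i$ if $w_i>1$, and is zero otherwise. Hence only $\sum_iO(ib_i)=O(k)$ points are pinned. Moreover, $\varphi_i$ varies by at most a factor of two within a filter. So for every time interval $W$ ending at the present,

$$\sum_{y\in Y_i\text{ born in }W}w_i\,\varphi_i(y)\le2\sum_{\tau\in W}\varphi_i(y_\tau)+144\,T_i.\tag{3}$$

Inequality (3) holds for every outcome of the coins. This is the reason to stratify: bad luck at a low confidence level cannot take memory from a higher one.

Let $\tilde R_i(q)$ be $w_i$ times the number of items of $Y_i$ below $q$, plus the weight below $q$ inside the filters of index $i$.

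**Lemma 3.2.** *We have $\Pr[\,|\tilde R_i(q)-R(q)|>n/k\,]\le2\exp(-4\cdot2^{4^i})$. If $w_i=1$, then $\tilde R_i=R$.*

### 3.3 Lazy contractions

The *mass* of an item is $\mu(y)=\sum_{i:\,y\in Y_i}2^{-i}w_i$. Consider an eligible edge $f=(v,u)$ at time $t$, and suppose the age $a$ of $v$ has color $c$. Its *cost* and *price* are

$$\ell(f)=k\,2^{-c}\,\eta_c(v)\,\mu(B_v\cup B_u),\qquad p(f)=\ell(f)/a.\tag{4}$$

If $f$ is contracted, $v$ remembers the step $([s_v,t],c,\ell(f))$ in place of its previous one.

The items in these two bags are unpinned and have age at most $a$. Consequently,

$$B_v\cup B_u\text{ meets }Y_i\text{ only if }i\ge c.\tag{5}$$

If $a$ has no color, the bags meet no $Y_i$. The price is then zero and no step is remembered.

**Algorithm 1: update with $y_t$**

1. Insert $y_t$ into the tree and compute the new state.
2. Feed $y_t$ to its $m$ filters. Update the counts and the pins.
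3. If $k$ divides $t$, repeat the following while more than $k$ edges are eligible.
   - List the eligible edges as $f_0,f_1,\dots$ by the age of their upper ends, oldest first.
   - Contract the first $f_r$ for which $r=k$ or $p(f_r)\le\big(k/(k-r)\big)^2$.

By Lemma 2.1 the tree always has $O(k)$ nodes. Old edges have priority, so a short burst of young edges cannot force an expensive contraction of an old one.

The *history* of a node $v$ with lineage $v_0,\dots,v_r$ is the sequence of steps that $v_0,\dots,v_{r-1}$ remembered when they created their successors. The state of $v$ results from applying its history to the initial state.

**Lemma 3.3.** *For a suitable absolute constant $C_1$, the following holds in every run. The history of any node other than a point, followed by the step it currently remembers (if any), is tame.*

### 3.4 Answering queries

Give weight $w_i$ to the items of $Y_i$ and weight zero to all others, and let $L_i$ be the corresponding estimate from Section 2.2. Let $R_i(q)$ be $L_i(q)$ plus the weight below $q$ inside the filters of index $i$.

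Let $v$ be any node other than a point. Each bag that makes up $H_v\cup B_v$ is empty or was left by a contraction. If it meets $Y_i$, then by (5) that contraction gave a step of some color $c\le i$. By (4), the weight of the bag is at most $2^i$ times its mass, which equals $2^{i+c}\ell/(k\eta_c)$. Lemmas 3.3 and 3.1(b) therefore give

$$w_i\,\big|Y_i\cap(H_v\cup B_v)\big|\le\sum_{c\le i}2^{i+c}\,\frac{C_3n}k\le2C_3\,4^i\,\frac nk.\tag{6}$$

A query never lies in a point. By Lemma 2.2, the right side of (6) bounds $|R_i(q)-\tilde R_i(q)|$ in every run.

We combine the estimates by nested clipping, as in Lepskii's method [15, 4]. Put $E_i=(2C_3+1)4^in/k$ and

$$Q_m=R_m,\qquad Q_i=\operatorname{median}\{Q_{i+1}-E_{i+1},\ R_i,\ Q_{i+1}+E_{i+1}\}.$$

The answer $\hat R$ is $Q_1$ clipped to $[0,n]$. It is nondecreasing in $q$.

**Theorem 3.4.** *On streams of length at most $n$, this sketch satisfies (1), and the probability in (1) is zero for $\lambda\ge\log(n/k)$. It stores $O(k)$ items and $O(k)$ words, and has $O(\log^2k)$ amortized update time.*

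*Proof.* Call $i$ *good* if $|\tilde R_i(q)-R(q)|\le n/k$. For a good $i$ we have $|R_i(q)-R(q)|\le E_i$.

Suppose $i,\dots,m$ are all good. Clipping to an interval that contains $R(q)$ cannot increase the error. Downward induction therefore gives $|Q_i(q)-R(q)|\le E_i$. Also $|Q_1-Q_i|\le E_2+\dots+E_i\le2E_i$ always. So the final error is at most $3E_i$.

If $\lambda\le4^m$, take the least $i\ge1$ with $4^i\ge\lambda$. Then $3E_i=O(\lambda n/k)$. By Lemma 3.2, the failure probability is at most

$$\sum_{h\ge i}2\exp(-4\cdot2^{4^h})\le\exp(-2^\lambda).$$

If in addition $\lambda\ge\log(n/k)$, then $T_h/b_h=2^{h-J_h}n/k\le1$ for all $h\ge i$. These indices have $w_h=1$ and are always good.

If $\lambda>4^m$, there are two cases. Either $4^{m+1}>\log n$, so $w_m=1$ and the error is always at most $3E_m$. Or $4^{m+1}>k$, so the error is always at most $n<4\lambda n/k$.

Memory and time are counted in Appendix A.4. ∎

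## 4 Unknown stream length extension

We remove the bound on $n$ by the standard doubling argument. Round $k$ up to a power of two that is at least 16. We keep an *archive*, a nondecreasing step function, which starts as the exact rank function of the first $k$ items.

After $N=k,2k,4k,\dots$ items have been read, the next $N$ go to a fresh sketch with length bound $N$. When that sketch is complete, we add its estimate to the archive and round the sum down to multiples of $N/k$. The result is nondecreasing with values in $[0,2N]$, so it has at most $2k$ jumps. A query returns the archive plus the estimate of the active sketch.

**Theorem 4.1.** *There is a comparison-based sketch with the single parameter $k$ that satisfies (1) on every stream, where $n$ is the number of items read. The probability in (1) is zero for $\lambda\ge\log(n/k)$. The sketch always stores $O(k)$ items and $O(k)$ words, and has $O(\log^2k)$ amortized update time.*

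*Proof.* The rounding errors total $O(n/k)$. Number the sketches $r=0,1,\dots$ from the most recent, so that sketch $r$ has length bound at most $2^{-r}n$. Apply Theorem 3.4 to it with $\lambda+r+1$ in place of $\lambda$. The errors sum to

$$\sum_rO\big((\lambda+r+1)2^{-r}n/k\big)=O(\lambda n/k).$$

The failure probabilities sum to at most $\sum_r\exp(-2^{\lambda+r+1})\le\exp(-2^\lambda)$, and they all vanish if $\lambda\ge\log(n/k)$. Rebuilding the archive takes $O(k\log k)$ time and happens at most once in $k$ arrivals. ∎

Since $\hat R$ is monotone, a union bound over $O(k)$ evenly spaced ranks controls all queries. For every $\delta\le1/2$, the same sketch has maximum error $O(\frac nk\log\log\frac k\delta)$ with probability $1-\delta$.

## 5 Fixed budgets do not suffice

Consider any comparison-based sketch for streams of length $n$, where $n$ is a power of two. We allow it unlimited memory for data other than items. Let $k_j$ be the largest number of items with age in $(n2^{-j},n2^{1-j}]$ that it ever holds after an update.

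**Theorem 5.1.** *If the sketch satisfies (1) with a constant $C\ge1$, then*

$$k_j\ge\frac k{32C(j+1)}\qquad\text{for }1\le j\le\min\Big\{\log\frac nk,\ \frac k{32C}-1\Big\}.$$

The proof is in Appendix A.5.

Suppose a sketch reserves a fixed budget for each age range, with total $O(k)$. Summing the bound over $j$ shows that it can satisfy (1) only with $C=\Omega(\log\min\{k,\log\frac nk\})$. The sketch of Theorem 4.1 also obeys Theorem 5.1, but its age ranges never all reach their peaks together.

## 6 Conclusion

One sketch that knows only its memory limit attains the $O(n/k)$ typical error of KLL, the worst-case error of GK, and the tuned KLL bound at every confidence level between them. To do so it must move memory between age ranges in response to the data.

The result is asymptotic. The constants are large, we report no experiments, and we make no claim of mergeability. It remains open whether a mergeable sketch can satisfy (1), and whether (1) is compatible with the $O(\log k)$ worst-case update time of [13].

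## Appendix A: Deferred proofs

### A.1 Proof of Lemma 3.1

**Part (a).** A step advances $X$ by at most $2\Delta\le4\ell+2|I|$. Consider consecutive steps inside a time interval of length at most $T_{h-1}$. By tameness they advance $X$ by at most $(4C_1+2)\sqrt{nT_{h-1}}$. The $h$-blocks counted by these steps are distinct and start in the stretch that $X$ crosses. Hence

$$\sum\Delta_h\le(4C_1+2)\sqrt{nT_{h-1}}+T_h\le C_2\sqrt{nT_{h-1}}.$$

Before rounding and clipping, a step moves $\theta_h$ by at most $\kappa_h\Delta_h/g_h$. These moves therefore total at most $\gamma_h^2$.

Both $\theta_h+\gamma_h$ and $1-\theta_h+\gamma_h$ are at least $\gamma_h$, so each changes by a factor of at most $1+\gamma_h$. For an interval of length at most $T_{c-1}$ this applies to all $h\le c$, and $\prod_h(1+\gamma_h)\le e$.

**Part (b).** The same count over the whole sequence gives $\sum\Delta_h\le C_2n$. In particular, at most $C_22^{J_h}$ steps have $\Delta_h>0$.

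Fix $h$ and write $\theta,\gamma,\kappa,x$ without the subscript. For a step of color $h$, put $\alpha=x/(\theta+\gamma)$. For a step of larger color, put $\beta=x/(1-\theta+\gamma)$. The argument of part (a), applied to a single step, gives $\kappa\alpha\le\gamma$ and $\kappa\beta\le\gamma$. Define

$$S_h=\sum_{\text{color}\,\ge h}x,\qquad A_h=\sum_{\text{color}\,=h}\alpha,\qquad P_h=\sum_{\text{color}\,>h}\beta.$$

Consider the potential $\Psi=(1-\theta)^2/(2\kappa)$. Without rounding and clipping, the two kinds of step change it by

$$-\alpha(1-\theta)+\tfrac12\kappa\alpha^2\le x-\alpha\qquad\text{and}\qquad\beta(1-\theta)+\tfrac12\kappa\beta^2\le x.$$

Clipping does not increase $\Psi$. Rounding changes the clipped value of $\theta$ by at most $2^{-J_h}$, and so changes $\Psi$ by at most $2^{-J_h}/\kappa$. It has no effect when $\Delta_h=0$. Since $0\le\Psi\le1/(2\kappa)$, summing over the steps bounds $A_h$. The symmetric argument with the potential $\theta^2/(2\kappa)$ bounds $P_h$. We obtain

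$$A_h,\ P_h\ \le\ S_h+(C_2+1)/\kappa_h.\tag{7}$$

Next we show that $S_{h+1}\le P_h$. Take an $(h+1)$-block counted by a step $\sigma$ of color larger than $h$. Let $\sigma_0$ be the first step that met the $h$-block containing it. A step of color at most $h$ fills every $h$-block it meets, so $\sigma_0$ also has color larger than $h$.

Occupied intervals are dyadic, disjoint and increasing. Hence the steps after $\sigma_0$, up to and including $\sigma$, lie inside this $h$-block. They have $\Delta_1=\dots=\Delta_h=0$, so $\rho'_{h+1}$ is the same for $\sigma$ and $\sigma_0$. Charging each such $(h+1)$-block to its step $\sigma_0$ gives

$$S_{h+1}\le\sum_{\text{color}\,>h}\frac{\Delta_h}{\rho'_{h+1}}\le P_h.$$

The last inequality holds because these steps do not increase $\theta_h$, so $\rho'_{h+1}\ge\rho'_h(1-\theta_h+\gamma_h)$.

Since $S_1\le C_2n$, inequality (7) yields $A_c\le C_2n+(C_2+1)\sum_h1/\kappa_h$. This is $O(n)$, because

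$$\sum_h\frac1{\kappa_h}=C_2n\sum_h2^{\,2h+h(h+1)/2-J_{h-1}/2}$$

and the series converges. Finally, a step of color $c$ has $\Delta_c=\Delta\ge\ell$, and $\rho'_c\le e\rho_c$ by part (a). Thus $\ell/\eta_c\le e\alpha$, and the sum in (b) is at most $eA_c$. ∎

### A.2 Proof of Lemma 3.2

We use Freedman's inequality [8]. Suppose a martingale starts at zero, has increments bounded by $B$ in absolute value, and has conditional variances that always sum to at most $V$. Then its absolute value exceeds $z$ with probability at most $2\exp(-z^2/(2V+2Bz/3))$.

The case $w_i=1$ is immediate. Otherwise write $w=w_i=T_i/b_i$ and $b=b_i$. The filter that an item enters depends only on earlier coins. Every sampler or compactor operation preserves the conditional expectation of the weight below $q$. So $\tilde R_i(q)-R(q)$ is a martingale, with increments at most $w=2^{i-J_i}n/k$.

A sampler that holds weight $r$ adds variance at most $r\le w/b$ on an arrival. The compactors numbered $d$ in the filters of index $i$ together perform at most $n/(2b(2/3)^dw2^{-d})$ compactions, each of variance at most $(w2^{-d})^2$. Hence we may take

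$$V=\frac{nw}b\Big(1+\frac12\sum_{d\ge1}(3/4)^d\Big)=\frac52\,4^i\,2^{-J_i}\Big(\frac nk\Big)^2.$$

With $z=n/k$, the exponent is at least $2^{J_i}/(6\cdot4^i)\ge4\cdot2^{4^i}$. ∎

### A.3 Proof of Lemma 3.3

Fix a run. Write $\varphi_i(\tau)=\varphi_i(y_\tau)$, and set it to zero at integers $\tau$ where no item arrives.

Put $N_j=n2^{1-j}$. An age has *scale* $j$ if it lies in $(N_j/2,N_j]$. Its color $c(j)$ is then given by $J_{c(j)-1}<j\le J_{c(j)}$. For $i\le m$ and $1\le j\le\min\{J_i,1+\log n\}$, put $\pi_{ij}=3^{-c(j)}(3/4)^i$. All sums over $i$ and $j$ below are restricted to these pairs. We have

$$\sum_j\pi_{ij}\le\sum_{c\le i}4^{c+1}3^{-c}(3/4)^i\le16,\qquad\sum_{i,j}\pi_{ij}\frac{T_i}{N_j}\le\sum_i(3/4)^i\le3.\tag{8}$$

Define

$$F(\tau)=\sum_{i,j}\frac{\pi_{ij}}{N_j}\sum_{|\tau'-\tau|<N_j}\varphi_i(\tau'),\qquad D=8e\,(2F+432),\qquad G=4(D+1)^2.$$

**$G$ is small on average.** For $\psi\ge0$ on the integers, let $M\psi(\tau)$ be the supremum of the averages of $\psi$ over intervals centered at $\tau$. The Hardy–Littlewood theorem [12] gives $\|M\psi\|_{4/3}=O(\|\psi\|_{4/3})$. Exchange the order of summation, and use (8), the bound $\sum_i\varphi_i\le24$, and Hölder's inequality. This gives

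$$\sum_\tau\psi(\tau)F(\tau)\le2\cdot16\cdot24\sum_{\tau'=1}^nM\psi(\tau')=O\big(n^{1/4}\|\psi\|_{4/3}\big).$$

By duality, $\sum_\tau F(\tau)^4=O(n)$. Hence

$$\sum_{\tau=1}^nG(\tau)^2\le C_1^2\,n\tag{9}$$

for an absolute integer $C_1$. The only fact about states used here is (2), which holds whatever the rates $\kappa_h$ are. So this choice of $C_1$ is not circular.

**Costs are bounded by $G$.** We prove by induction over contractions that every step ever remembered satisfies

$$\ell\le\sum_{\tau\in I}G(\tau).\tag{10}$$

This suffices. The step that $v_l$ remembers when it creates $v_{l+1}$ lies in $[s_{v_l},s_{v_{l+1}}-1]$, so the intervals along a lineage are disjoint and increasing. Then (9), (10) and the Cauchy–Schwarz inequality give tameness.

Suppose Algorithm 1 contracts $f_r$ at time $t$ and produces a step with interval $I$, whose length has scale $j_0$. By the induction hypothesis, all histories formed so far are tame.

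Consider an edge $(v,u)$ among $f_0,\dots,f_r$. The age of $v$ has some scale $j\le j_0$ and color $c=c(j)$. For $y\in B_v\cup B_u$, the state that defines $\eta(y)$ arose from the state of $v$ by consecutive steps inside $[s_v,t]$. By Lemma 3.1(a), for every $i\ge c$,

$$\eta_c(v)\le e\,\eta_c(y)\le e\,(3/2)^{i-c}\varphi_i(y).$$

Note that $2^{-c}2^{-i}(3/2)^{i-c}=\pi_{ij}$. By (4) and (5), the price of the edge is therefore at most

$$2ek\sum_{i\ge c}\frac{\pi_{ij}}{N_j}\sum_{y\in Y_i\cap(B_v\cup B_u)}w_i\,\varphi_i(y).$$

These items were born in $(t-N_j,t]$, an interval that also contains $I$. Each item lies in one bag, and each node meets at most four edges. Summing over the edges and applying (3) and (8), we get

$$p(f_0)+\dots+p(f_r)\le k\,D(\tau)\qquad\text{for every }\tau\in I.$$

The edges before $f_r$ were rejected, so

$$kD(\tau)\ge\sum_{r'<r}\frac{k^2}{(k-r')^2}\ge k^2\Big(\frac1{k-r+1}-\frac1{k+1}\Big).$$

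Thus $k/(k-r+1)\le D(\tau)+1$. If $r<k$, then

$$p(f_r)\le\Big(\frac k{k-r}\Big)^2\le\Big(\frac{2k}{k-r+1}\Big)^2\le G(\tau).$$

If $r=k$, then $k\le D(\tau)+1$, and $p(f_r)\le kD(\tau)\le G(\tau)$. Since $\ell=|I|\,p(f_r)$, this proves (10). ∎

### A.4 Memory and time in Theorem 3.4

The tree has $O(k)$ nodes, each with $O(1)$ endpoints, and the filters hold $O(k)$ items. Note that $\sum_{i\le m}J_i=O(\log n)$.

In a state, $\theta_h$ takes $J_h+1$ bits, and $X$ is a multiple of $T_m$ that is at most $C_2n$. A remembered step is stored as the pair $(c,\Delta)$. Each bag and each cell stores, for every $i$, its number of items from $Y_i$. For a point these counts are 0 or 1. The items assigned to any other cell $Z$ belong to $U(Z)$, so by (6) all other counts are $O(4^in/(kw_i))=O(2^{i+J_i})$. Each node therefore takes $O(1)$ words.

We count comparisons, word arithmetic and draws of uniform integers at unit cost. Keeping the cells in a balanced search tree, an insertion takes $O(\log k+m)$ time. The filters and the pins take $O(m\log k)$ amortized time per arrival.

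At the start of line 3 of Algorithm 1, compute for every eligible edge the least position $r\le k$ at which it would be accepted. Keep the edges in a balanced tree in the listed order. Each subtree stores its size and the minimum, over its edges, of this threshold minus the position within the subtree. The first acceptable edge is then found in $O(\log k)$ time. A contraction affects $O(1)$ edges, and there are at most two contractions per arrival on average. Building the structure takes $O(k\log k)$ time once in $k$ arrivals. Since $m\le\log k$, the amortized update time is $O(\log^2k)$. ∎

### A.5 Proof of Theorem 5.1

Put $a=n2^{-j}\ge k$, $K=2^{j-1}$ and $g=(a+1)/(2k_j+2)$. We show that $k_j+1\ge k/(16C(j+1))$. The right side is at least 2, so the theorem follows. If $g<2$, then $k_j+1>k/4$ and we are done. Assume $g\ge2$.

We use a random nested-interval stream over the rationals, in the spirit of [3]. It has $K$ phases. Phase $p$ presents $a$ increasing items inside the current interval, followed by $a$ increasing items above everything seen so far. It then draws $r_p$ uniformly from $\{0,\dots,a\}$. The current interval shrinks to the gap that has exactly $r_p$ of the first $a$ items of the phase below it. The query lies in the final interval, so $R(q)=\sum_pr_p$.

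Fix the coins of the sketch. At the end of phase $p$, the first $a$ items of that phase have ages in $(a,2a]$, so at most $k_j$ of them are stored. They divide $\{0,\dots,a\}$ into at most $k_j+1$ runs of consecutive values. All later comparisons depend on $r_p$ only through its run.

Given the past, $r_p$ falls in a run of size at least $g$ with probability at least $1/2$. So all $K$ runs are this large with probability at least $2^{-K}$. Condition on such a sequence of runs. The answer of the sketch is now fixed, and the $r_p$ are independent and uniform in their runs.

In a run of size $s\ge2$, exactly $\lfloor s/4+1/2\rfloor\ge s/5$ values exceed the midpoint by at least $s/4$. The same number fall below it by at least $s/4$. With probability at least $5^{-K}$, all the $r_p$ deviate this much in the direction that moves their sum away from the answer. The error is then at least $Kg/4>n/(16(k_j+1))$.

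By averaging, some fixed stream and query cause this error with probability at least $10^{-K}>\exp(-2^{j+1})$. Applying (1) with $\lambda=j+1$ gives $n/(16(k_j+1))\le C(j+1)n/k$, as required. ∎
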